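# Simultaneous stabilization at finitely many delays by analytic interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many delays a linear time-invariant controller must handle at once before the limitations of the delay margin problem appear. The plant is scalar, real rational, proper and unstable, with simple poles and zeros in the right half plane and none on the imaginary axis. Controllers are real and may have infinite order. Two delays $0$ and $a$ always admit a common stabilizing controller. For three delays $0<a<b$ we show that one exists if and only if one of finitely many Pick matrices, built from the elliptic modular function, is positive definite. Every such plant fails this test for some triple. For $1/(s-p)$, the delays $0$, $\pi/p$ and $b>\pi/p$ can be stabilized together exactly when $bp<\log(2e^\pi-1)$. We also show that, if $\bar\tau$ exceeds the maximum delay margin, no controller stabilizes a sufficiently fine finite grid on $[0,\bar\tau]$.

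## I. Introduction

A controller for a system with an uncertain delay is often designed or tested on a few sample delays. In other cases the delay really takes only a few values, for instance one for each route through a network. The known limitations on delay robustness, however, concern whole intervals.

The maximum delay margin $\tau_{\max}$ is the supremum of all $\bar\tau$ for which one linear time-invariant (LTI) controller stabilizes the plant at every delay in $[0,\bar\tau]$. Middleton and Miller [1] proved that it is finite for a strictly proper plant with a pole in the open right half plane. Their upper bounds were refined in [2], and lower bounds were obtained by analytic interpolation in [3], [4], [5]. The upper bounds rest on matching the phase of an all-pass function by a delay that depends on the controller. They therefore do not rule out any finite set of delays.

Our question comes from the paper by Ringh, Karlsson and Lindquist [4]. Before fixing one interpolant for the whole interval, they write down a condition in which the interpolant may depend on the delay [4, Eq. (5)]. That condition tests the delays in pairs $\{0,\tau\}$, and pairs turn out never to obstruct stabilization. *How many delays must be tested together before an obstruction appears, and do finite sets eventually detect $\tau_{\max}$?*

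For the plants specified in Section II, we show that three delays suffice, and we determine exactly which triples $\{0,a,b\}$ can be stabilized. We then prove that the margin defined by $k$ delays converges to $\tau_{\max}$ as $k\to\infty$. This is not a routine continuity statement, since the order and bandwidth of the controller may grow with $k$. To our knowledge, neither result has appeared before.

Simultaneous stabilization of two rational plants is decided by parity interlacing [6], [7]; see [8] for the discrete-time delay margin. For three plants there is no rational criterion [9]. The reduction of three-plant problems to a cross ratio is classical, as is the use of the modular function in special cases [10]. The modular function also appears in work on the Belgian chocolate problem [11], [12]. We borrow these tools, together with the idea of changing variables before applying Pick's theorem [13]. What is particular to delays is that the cross ratio meets its three exceptional values only on the boundary, where it does so infinitely often, and that the delay enters as an angular derivative at infinity.

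The paper is organized as follows. Section II sets up the problem and treats two delays. Section III solves the three-delay problem, and Section IV deals with grids. Section V contains examples and Section VI some open questions. The longer proofs are in the appendix.

## II. The delay margin problem for a set of delays

Let $\mathbb C_+$ be the open right half plane and $\mathcal H_\infty$ the space of bounded analytic functions on it. A function $f$ is *real* if $f(\bar s)=\overline{f(s)}$. The following is assumed throughout.

**Assumption.** The plant $P$ is scalar, real rational and proper, and has no poles or zeros on the imaginary axis. Its poles $p_1,\dots,p_n$ and zeros $z_1,\dots,z_m$ in $\mathbb C_+$ are simple, and $n\ge1$.

A controller $K$ is any quotient of real $\mathcal H_\infty$ functions. It stabilizes $P$ if $S:=(1+PK)^{-1}$, $PS$ and $KS$ belong to $\mathcal H_\infty$. Then $T:=1-S$ satisfies

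$$T(p_j)=1,\quad j=1,\dots,n,\qquad T(z_j)=0,\quad j=1,\dots,m. \tag{1}$$

Define

$$U_\tau(s):=1+T(s)(e^{-\tau s}-1). \tag{2}$$

The loop with delay $\tau$ has sensitivity function $S_\tau=S/U_\tau$, so $K$ also stabilizes $Pe^{-\tau s}$ if $1/U_\tau\in\mathcal H_\infty$. The converse holds as well, since $1/U_\tau=S_\tau+P\cdot KS_\tau$ is then bounded away from the points $p_j$, while $U_\tau(p_j)=e^{-\tau p_j}\neq0$.

A set $E\subset[0,\infty)$ containing $0$ is called *stabilizable* if one controller stabilizes $Pe^{-\tau s}$ for all $\tau\in E$. We put

$$\tau_{\max}:=\sup\{\bar\tau : [0,\bar\tau]\text{ is stabilizable}\},$$

$$\tau^{(k)}:=\sup\{\bar\tau : \text{every }E\subset[0,\bar\tau]\text{ with }0\in E\text{ and at most }k\text{ points is stabilizable}\}.$$

Clearly $\tau^{(2)}\ge\tau^{(3)}\ge\dots\ge\tau_{\max}$.

### A. Rational controllers

Let $\mathcal A_0$ be the set of real functions in $\mathcal H_\infty$ that are continuous on $\bar{\mathbb C}_+$ and vanish at infinity. All our constructions end with the following lemma, which is proved in Appendix A.

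**Lemma 1.** *Let $T_k\in\mathcal A_0$ satisfy $T_k(p_j)\to1$ and $T_k(z_j)\to0$ for all $j$. Suppose that $|1+T_k(s)(e^{-\tau s}-1)|\ge c>0$ for all $k$, $s\in\mathbb C_+$ and $\tau\in E$. Then $E$ is stabilized by a strictly proper real rational controller.*

### B. Two delays

The condition in [4, Eq. (5)] is

$$\sup_{\tau\in[0,\bar\tau]}\ \inf_{T\in\mathcal H_\infty\text{ subject to (1)}}\|T(s)(e^{-\tau s}-1)\|_\infty<1 .$$

For $P=1/(s-p)$ the infimum equals $1-e^{-\tau p}$, as is seen by taking $T=(1+\eta-e^{-\tau p})/(1+\eta-e^{-\tau s})$ with $\eta\downarrow0$. The condition thus holds for every $\bar\tau$, although $\tau_{\max}=2/p$ [1]. This does not affect the bounds in [4], which are computed with the supremum and infimum interchanged. The example reflects an elementary general fact.

**Proposition 2.** *Every pair $\{0,a\}$ is stabilizable. Hence $\tau^{(2)}=\infty$.*

*Proof.* Take a stable, strictly proper, real rational $Q$ with $Q(p_j)=-ap_j/(1-e^{-ap_j})$ and $Q(z_j)=0$. Set $U_a=\exp\big((1-e^{-as})Q\big)$. Then $T=(1-U_a)/(1-e^{-as})$ belongs to $\mathcal A_0$ and satisfies (1), and Lemma 1 applies. ∎

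## III. Solving the three-delay problem using analytic interpolation

For $w\in\mathbb C_+$ and $q=e^{-w}$, the elliptic modular function satisfies

$$\lambda(w)=16q\prod_{k\ge1}\Big(\frac{1+q^{2k}}{1+q^{2k-1}}\Big)^8,\qquad 1-\lambda(w)=\prod_{k\ge1}\Big(\frac{1-q^{2k-1}}{1+q^{2k-1}}\Big)^8. \tag{3}$$

It is a covering map from $\mathbb C_+$ onto $\mathbb C\setminus\{0,1\}$, it maps $(0,\infty)$ decreasingly onto $(0,1)$, and

$$\lambda(\pi^2/w)=1-\lambda(w),\qquad 1-\lambda(w+i\pi)=\frac1{1-\lambda(w)}. \tag{4}$$

See [14, Ch. 7] for the mapping properties, stated there in the variable $iw/\pi$.

Given $0<a<b$, define

$$g_0(s):=\frac{e^{-as}-e^{-bs}}{1-e^{-bs}},$$

and collect the interpolation data in

$$v:=[p_1,\dots,p_n,z_1,\dots,z_m],$$

$$\mu:=[e^{ap_1}g_0(p_1),\dots,e^{ap_n}g_0(p_n),g_0(z_1),\dots,g_0(z_m)].$$

A vector $w\in\mathbb C_+^{n+m}$ is *admissible* if $\lambda(w_j)=\mu_j$ for all $j$, and $w_k=\bar w_j$ whenever $v_k=\bar v_j$. In particular, $w_j$ is real and uniquely determined when $v_j$ is real.

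**Theorem 3.** *The set $\{0,a,b\}$ is stabilizable if and only if*

$$\left[\frac{w_j+\bar w_k}{v_j+\bar v_k}-a\right]_{j,k=1}^{n+m} \tag{5}$$

*is positive definite for some admissible $w$. In that case the controller can be chosen rational and strictly proper. Only finitely many $w$ need to be tested, and only one if all $v_j$ are real.*

We use Pick's theorem in the following form [15, Ch. I]. If $F$ is analytic with $\Re F\ge0$ in $\mathbb C_+$, then the matrix $[(F(v_j)+\overline{F(v_k)})/(v_j+\bar v_k)]$ is positive semidefinite. If it is singular, then $F$ is rational and purely imaginary on the imaginary axis. Conversely, data with a positive definite matrix have a bounded rational interpolant whose real part is bounded below by a positive constant.

*Proof of necessity.* Let $T$ come from a controller that stabilizes $\{0,a,b\}$. Eliminating $T$ from (2) gives $U_a-g_0=(1-g_0)U_b$. Hence the cross ratio $g:=g_0/U_a$ satisfies

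$$1-g=(1-g_0)\,U_b/U_a. \tag{6}$$

Since $g_0$ omits $0$ and $1$ in $\mathbb C_+$, so does $g$. On the positive axis, $U_a$ and $U_b$ are real, have no zeros, and tend to $1$ at the origin. They are therefore positive, and $0<g<1$ there. Consequently $g=\lambda\circ\Lambda$ for a real analytic function $\Lambda:\mathbb C_+\to\mathbb C_+$. By (1), the values $w_j:=\Lambda(v_j)$ are admissible.

As $1/U_a$ is bounded, $g(\sigma)=O(e^{-a\sigma})$ when $\sigma\to+\infty$. By (3), $\Lambda(\sigma)\ge a\sigma-O(1)$. The Herglotz representation shows that $\Re\Lambda(s)\ge c\,\Re s$, where $c=\lim_{\sigma\to\infty}\Lambda(\sigma)/\sigma$. Thus

$$\Re\Lambda(s)\ge a\,\Re s,\qquad s\in\mathbb C_+. \tag{7}$$

The matrix (5) is the Pick matrix of $\Lambda(s)-as$, so it is positive semidefinite.

If it were singular, $\Lambda$ would be an odd rational function and would have a zero or a pole at the origin. This is impossible, because $\lambda(\Lambda(\sigma))\to(b-a)/b\in(0,1)$ as $\sigma\downarrow0$. ∎

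Sufficiency needs more work, since $g_0$ takes the values $0$, $1$ or $\infty$ at infinitely many points of the imaginary axis, and $g$ must follow it there. The construction is given in Appendix B.

It remains to see that the test is finite. The diagonal of (5) requires $\Re w_j>a\Re v_j$. Moreover, $\Re w_j$ is bounded above, since $\mu_j\ne0$ and $\lambda(w)\to0$ as $\Re w\to\infty$. For nonreal $v_j$, the principal minor belonging to $v_j$ and $\bar v_j$ requires

$$\frac{|w_j-av_j|}{|v_j|}<\frac{\Re(w_j-av_j)}{\Re v_j}.$$

Hence $w_j$ is confined to a compact subset of $\mathbb C_+$, in which $\lambda(w)=\mu_j$ has finitely many solutions.

A single diagonal entry of (5) already gives an obstruction for every plant.

**Corollary 4.** *Let $\alpha$ be the real part of an unstable pole of $P$. If $\{0,a,b\}$ is stabilizable, then*

$$\frac{1-e^{-(b-a)\alpha}}{1+e^{-b\alpha}}<\frac{\lambda(a\alpha)}{1-\lambda(a\alpha)}. \tag{8}$$

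*In particular, $\{0,\,4/\alpha,\,4.5/\alpha\}$ is not stabilizable, and $\tau^{(3)}\le4.5/\alpha$.*

*Proof.* By (3) and (4), the function $\lambda(w)/(1-\lambda(w))=-\lambda(w+i\pi)$ has nonnegative Taylor coefficients in $q$, and these are the moduli of the coefficients of $\lambda$. Therefore $|\lambda(w)|\le\lambda(\Re w)/(1-\lambda(\Re w))$. For the pole in question, $\Re w_j>a\alpha$, and $|\mu_j|$ is at least the left side of (8). This proves (8).

For $a\alpha=4$ and $b\alpha=4.5$, the left side exceeds $0.38$. The right side is less than $0.36$, since $\lambda(4)<0.26$. ∎

## IV. Recovering the maximum delay margin from a finite grid

**Theorem 5.** *For each $\bar\tau>\tau_{\max}$ there is an $h>0$ with the following property. No set $E\subset[0,\bar\tau]$ that contains $0$ and meets every closed subinterval of length $h$ is stabilizable. Consequently*

$$\lim_{k\to\infty}\tau^{(k)}=\tau_{\max}.$$

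The natural approach is to take a limit of controllers for finer and finer grids. The difficulty is that absence of unstable closed-loop poles in the limit proves nothing. For a minimum phase plant, the infinite-gain limit $T\equiv1$ satisfies (1) and gives $U_\tau=e^{-\tau s}\neq0$ for every $\tau$.

Inequality (7) excludes this degeneration, uniformly over all controllers. The next result, proved in Appendix C, shows that nothing else has to be excluded. It assumes no regularity at all on the imaginary axis.

**Proposition 6.** *Let $L$ be real and meromorphic in $\mathbb C_+$, with poles at all $p_j$ and zeros at all $z_j$. Suppose that $L(\sigma)$ stays bounded as $\sigma\to+\infty$ along the real axis, and that*

$$L(s)e^{-\tau s}\ne-1\qquad\text{for all }s\in\mathbb C_+,\ \tau\in[0,\bar\tau]. \tag{9}$$

*Then $\tau_{\max}\ge\bar\tau$.*

*Proof of Theorem 5.* Suppose that there are stabilizable sets $E_k$ as in the theorem, with $h_k\to0$. Let $T_k$ be the corresponding complementary sensitivity functions. Choose $a_k,b_k\in E_k$ converging to numbers $0<a<b$, and let $\Lambda_k$ be the function constructed in Section III for $T_k$ and $\{0,a_k,b_k\}$.

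By (7), $\Lambda_k(1)\ge a_k$. The numbers $\Lambda_k(1)$ are also bounded above. Otherwise Harnack's inequality would give $\Re\Lambda_k(p_1)\to\infty$ along a subsequence, whereas $\lambda(\Lambda_k(p_1))\to e^{ap_1}g_0(p_1)\neq0$.

After passing to a subsequence, $\Lambda_k$ therefore converges locally uniformly to a real $\Lambda$ satisfying (7). Then $T_k$ converges locally uniformly to a real $T$ that satisfies (1) and has $U_a=g_0/\lambda(\Lambda)$. Every $\tau\in[0,\bar\tau]$ is a limit of points of $E_k$, and $U_\tau(p_1)\ne0$. By Hurwitz's theorem, $U_\tau$ has no zeros in $\mathbb C_+$.

On the positive axis, (7) gives

$$U_a(\sigma)\ge\frac{g_0(\sigma)}{\lambda(a\sigma)}\to\frac1{16},\qquad\sigma\to\infty,$$

so $\limsup_{\sigma\to\infty} T(\sigma)\le15/16$. Thus $L:=T/(1-T)$ satisfies the hypotheses of Proposition 6, which contradicts $\bar\tau>\tau_{\max}$. The last assertion follows by taking uniform grids. ∎

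## V. Examples

### A. Systems with one unstable pole

Let $P=1/(s-p)$ with $p>0$. Then (5) is the scalar condition $e^{ap}g_0(p)<\lambda(ap)$. Solving for $b$ shows that $\{0,a,b\}$ is stabilizable if and only if

$$bp<\beta(ap),\qquad \beta(x):=\log\Big(1+\frac{e^x-1}{1-\lambda(x)}\Big).$$

The same inequality is necessary for any plant with the real pole $p$. Since $\lambda(\pi)=1/2$, we have $\beta(\pi)=\log(2e^\pi-1)$. Some rounded values are given below.

| $ap$ | 1 | 2 | 2.72 | $\pi$ | 4 | 6 |
|---|---|---|---|---|---|---|
| $\beta(ap)$ | 7.64 | 4.09 | 3.74 | 3.81 | 4.29 | 6.04 |

Evaluating the minimum numerically, we obtain

$$\tau^{(2)}=\infty,\qquad \tau^{(3)}=\frac1p\min_{x>0}\beta(x)\approx\frac{3.74}{p},\qquad\tau_{\max}=\frac2p .$$

For large $x$ we have $\beta(x)-x\sim16e^{-x}$. A controller for the delay-free plant can thus be made to work at any one large delay $a$. The room left for a further delay $b>a$ is then asymptotically $16e^{-ap}/p$.

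### B. Systems with one unstable pole and one nonminimum phase zero

Let $P=(s-z)/(s-p)$ with distinct $z,p>0$, as in [4]. On $(0,1)$ the inverse of $\lambda$ is given by the arithmetic-geometric mean:

$$\lambda^{-1}(x)=\pi\,\frac{\operatorname{agm}(1,\sqrt{1-x})}{\operatorname{agm}(1,\sqrt x)}.$$

Put $f_p=\lambda^{-1}(e^{ap}g_0(p))-ap$ and $f_z=\lambda^{-1}(g_0(z))-az$. By Theorem 3, $\{0,a,b\}$ is stabilizable if and only if $f_p,f_z>0$ and

$$|\log(f_p/f_z)|<|\log(p/z)|.$$

This covers both $p<z$ and $p>z$. For a plant with two real unstable poles and no zeros in $\mathbb C_+$, the same test applies to $f_{p_1}$ and $f_{p_2}$.

## VI. Conclusions and future directions

For the plants considered here, two delays impose no limitation, three impose one that can be computed exactly, and finite grids recover the maximum delay margin in the limit.

The proof of Theorem 5 uses compactness and gives no value of $h$. It would be useful to know the rate at which $\tau^{(k)}$ converges, and whether $\tau^{(k)}>\tau_{\max}$ for every $k$. We have not treated poles on the imaginary axis, and we have no exact test for four delays.

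## Appendix

Below, $C$ and $c$ denote positive constants that do not depend on $s$, $w$ or $\tau$ and may change from line to line.

### A. Proof of Lemma 1

Let $r$ exceed the relative degree of $P$, and let $\mathcal R$ be the space of stable real rational functions of relative degree at least $r$. This space is dense in $\mathcal A_0$: approximate by a real polynomial in $(s-1)/(s+1)$ and multiply by $(1+\varepsilon s)^{-r}$.

Functions in $\mathcal R$ take arbitrary self-conjugate values at the points $p_j,z_j$, so small errors in (1) can be removed by small corrections in $\mathcal R$. For large $k$ there is thus a $T\in\mathcal R$ satisfying (1) with $\|T-T_k\|_\infty\le c/4$. Then $|U_\tau|\ge c/2$ for $\tau\in E$, and $K=T/(P(1-T))$ has the required properties. ∎

### B. Sufficiency in Theorem 3

Let

$$\mathcal D:=\{w\in\mathbb C_+ : |w-i\pi(k+\tfrac12)|>\pi/2\text{ for all }k\in\mathbb Z\}.$$

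On the semicircles bounding $\mathcal D$ we have $\lambda\in(1,\infty)$, and on $\mathcal D\cap\{|\Im w|<\pi\}$ the function $\lambda$ omits $(-\infty,0]$ [14, Ch. 7]. Let $\Theta(w):=\log(e^w\lambda(w))$ be the $2\pi i$-periodic logarithm defined by (3).

**Lemma 7.** *For $w\in\mathbb C_+$,*

$$|\Theta(w)|\le C\Big(1+\frac1{\Re w}\Big),\qquad \Big|\frac{\lambda'(w)}{\lambda(w)}\Big|+\Big|\frac{\lambda'(w)}{1-\lambda(w)}\Big|\le C\Big(1+\frac1{(\Re w)^2}\Big). \tag{10}$$

*For $w\in\mathcal D$,*

$$|\Im\Theta(w)|\le2\pi,\qquad \frac1{\Re w}\le C\big(1+\big|\log|1-\lambda(w)|\big|\big). \tag{11}$$

*Proof.* The bounds (10) follow from (3) together with

$$-\sum_{k\ge1}\log(1-e^{-kx})\le\frac{\pi^2}{6x},\qquad\sum_{k\ge1}\frac k{e^{kx}-1}\le\frac{\pi^2}{6x^2}.$$

For the first bound in (11), periodicity lets us take $|\Im w|\le\pi$, where $|\arg\lambda|\le\pi$.

By (4), the second bound is invariant under $w\mapsto w+i\pi$, so we may take $|\Im w|\le\pi/2$. Since $|w|^2>\pi|\Im w|$ in $\mathcal D$, we then have $|\Im w|\le\Re w$, and hence $\Re(\pi^2/w)\ge\pi^2/(2\Re w)$. For $\Re w\le1$ it follows that

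$$|1-\lambda(w)|=|\lambda(\pi^2/w)|\le Ce^{-\pi^2/(2\Re w)}.$$

For $\Re w>1$ there is nothing to prove. ∎

Now suppose that (5) is positive definite for an admissible $w$. We blend a Pick interpolant with the lift of $g_0$, which corresponds to $T=0$.

*Step 1: The lift of $g_0$.* Write $g_0=\lambda\circ\Lambda_0$ with $\Lambda_0$ real. Define

$$\rho(s):=\frac{(1-e^{-as})(1-e^{-bs})(1-e^{-(b-a)s})}{8(1+s)},\qquad\kappa(s):=1+\log\frac1{|\rho(s)|}.$$

Each of the functions

$$1-g_0=\frac{1-e^{-as}}{1-e^{-bs}},\qquad e^{as}g_0=\frac{1-e^{-(b-a)s}}{1-e^{-bs}}$$

has argument in $(-\pi,\pi)$ and modulus between $|\rho|$ and $1/|\rho|$. In particular $g_0$ omits $[1,\infty)$, so $\Lambda_0$ stays in $\mathcal D$. Put

$$F_0:=\Lambda_0-as=\Theta(\Lambda_0)-\log(e^{as}g_0).$$

Lemma 7 gives

$$1/\Re\Lambda_0\le C\kappa,\qquad|F_0|\le C\kappa,\qquad|\Im F_0|\le3\pi. \tag{12}$$

*Step 2: Blending.* The function $\rho$ is a product of four functions with positive real part. Hence $\psi:=\rho^\varepsilon$ satisfies $|\psi|\le1$ and $|\arg\psi|\le2\pi\varepsilon$. Also, $\psi(v_j)\to1$ as $\varepsilon\downarrow0$.

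Take a Pick interpolant for the data $w_j-av_j$, make it real by averaging it with its reflection, and add a small correction depending on $\varepsilon$. For all small $\varepsilon$ this yields a real rational $F_1$ such that

$$\Lambda:=as+(1-\psi)F_0+\psi F_1$$

satisfies $\Lambda(v_j)=w_j$. Moreover $\Re F_1\ge\delta$ and $|F_1|\le1/\delta$ in $\mathbb C_+$, with $\delta>0$ independent of $\varepsilon$.

Fix $\varepsilon$ so small that $(3\pi+1/\delta)\tan(2\pi\varepsilon)\le\delta/2$. Then

$$
\begin{aligned}
\Re\Lambda&\ge(1-\Re\psi)\Re\Lambda_0+\Re\psi\,\Re F_1+\Im\psi\,\Im(F_0-F_1)\\
&\ge(1-\Re\psi)\Re\Lambda_0+\tfrac\delta2\Re\psi\ \ge\ \min(\Re\Lambda_0,\delta/2).
\end{aligned} \tag{13}
$$

*Step 3: The closed loops.* Set

$$g=\lambda(\Lambda),\qquad U_a=g_0/g,\qquad U_b=U_a\frac{1-g}{1-g_0}.$$

By (12) and (13), the segment from $\Lambda_0(s)$ to $\Lambda(s)$ has length at most $C|\rho|^\varepsilon\kappa$ and lies in $\Re w\ge c/\kappa$. Integrating the second estimate in (10) along it gives logarithms of $U_a$ and $U_b$ with

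$$|\log U_a|+|\log U_b|\le C|\rho|^\varepsilon\kappa^3.$$

The right side is bounded and tends to $0$ as $\rho\to0$. Hence $U_a$ and $U_b$ are bounded and bounded away from zero, and they tend to $1$ uniformly as $\rho\to0$. This includes $s\to\infty$.

At a boundary point where $\rho\ne0$, the function $g_0$ is analytic and different from $0$ and $1$. Thus $\Lambda_0$ extends across such a point, and by (13) so do $U_a$ and $U_b$. Both are therefore continuous on $\bar{\mathbb C}_+$.

*Step 4: The controller.* The function $T=(1-U_a)/(1-e^{-as})$ satisfies (1), and it satisfies (2) for $\tau=a,b$. It may be unbounded, so we set

$$T_\eta=\chi_\eta T,\qquad\chi_\eta:=\frac{1-e^{-as}}{1+\eta-e^{-as}},\qquad\eta>0.$$

Then $T_\eta\in\mathcal A_0$ and $|\chi_\eta|\le1$. As $\eta\downarrow0$, $\chi_\eta\to1$ uniformly on each set $\{|\rho|\ge r\}$ with $r>0$. It follows that

$$1+T_\eta(e^{-\tau s}-1)=1+\chi_\eta(U_\tau-1)\to U_\tau$$

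uniformly on $\mathbb C_+$ for $\tau=a,b$. Lemma 1 completes the proof. ∎

### C. Proof of Proposition 6

We use the variable $\zeta=1/s=x+iy$. Away from the zeros and poles of $L$, a *branch* is a local analytic solution $H$ of

$$-L(1/\zeta)=e^{H(\zeta)/\zeta}.$$

Branches differ by integer multiples of $2\pi i\zeta$, and by (9) they all omit $[0,\bar\tau]$. We call a branch *trapped* at $\zeta$ if

$$0<\Im H<2\pi x,\qquad\Re H\in(0,\bar\tau),\qquad\Re H+2\pi y\in(0,\bar\tau).$$

This means that $H$ lies directly above the segment $(0,\bar\tau)$ and $H-2\pi i\zeta$ directly below it. At each point at most one branch is trapped.

We first show that trapping cannot persist near the imaginary axis. We then push all branches away from the segment at once.

**Lemma 8.** *There is an absolute constant $C_0$ such that $|H'(\zeta_0)|\le C_0$ whenever $H$ is trapped at $\zeta_0$ and $x_0:=\Re\zeta_0\le\bar\tau/4$.*

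*Proof.* Let $t=\Re H(\zeta_0)$. Choose $\theta=\pm1$ so that $t+\theta lx_0\in[0,\bar\tau]$ for $l=0,1,2$. For $|u|<1/2$ put $\zeta=\zeta_0+x_0u$ and $\nu(u)=x_0/\zeta$. Then $|\nu|\le2$ and $\nu'=-\nu^2$. By (9), the meromorphic function

$$\varphi(u):=\frac{-L(1/\zeta)e^{-t/\zeta}-1}{\nu}$$

never equals any of the three functions $(e^{\theta l\nu}-1)/\nu$. These are bounded and pairwise separated by absolute constants, because $|2\nu|\le4<2\pi$. Montel's theorem, applied to the cross ratio, shows that all such $\varphi$ form a normal family.

Near $u=0$ we have $\varphi=(e^{\nu f}-1)/\nu$, where $f=(H-t)/x_0$ and $|f(0)|<2\pi$. Thus $\varphi(0)$ is bounded, and by normality so is $\varphi'(0)$. Differentiating the expression for $\varphi$ then bounds $f'(0)=H'(\zeta_0)$. ∎

**Lemma 9.** *There is no sequence $\zeta_k\to iy_0$, $y_0\in\mathbb R$, with trapped branch values $H_k\to t_0$ such that both $t_0$ and $t_0+2\pi y_0$ lie in $(0,\bar\tau)$. Moreover,*

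$$\limsup_{s\to\infty,\ s\in\mathbb C_+}\frac{\log|L(s)|}{\Re s}\le0. \tag{14}$$

*Proof.* Suppose that such a sequence exists, with $t_0$ and $t_0+2\pi y_0$ in $[d,\bar\tau-d]$ for some $d>0$. Choose $r\in(0,\bar\tau/4]$ with $2r(C_0+\pi)\le d/2$, and let $B=\{\zeta\in\mathbb C_+:|\zeta-iy_0|<r\}$.

For large $k$, continue the branch from $\zeta_k$ along segments in $B$. While trapped, it is $C_0$-Lipschitz by Lemma 8. It therefore meets no zero or pole of $L$, and $\Re H$ and $\Re H+2\pi y$ stay in a compact part of $(0,\bar\tau)$. Since branches omit $[0,\bar\tau]$, the imaginary part cannot reach $0$ or $2\pi x$. Hence there is a trapped Lipschitz branch $H$ on all of $B$, and by uniqueness it tends to $t_0$ at $iy_0$.

This branch is real on the diameter of $B$, so it extends across the diameter by reflection. There $0\le\partial_x\Im H\le2\pi$. By the Cauchy–Riemann equations, $t(y):=H(iy)$ satisfies $-2\pi\le t'(y)\le0$. As $y$ moves from $y_0$ towards $0$, the points $t(y)$ and $t(y)+2\pi y$ thus move towards each other and remain in $[d,\bar\tau-d]$.

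We may repeat the argument with the same $r$, and after finitely many steps we reach $y=0$. Then $\log|L(1/x)|=\Re H(x)/x\to\infty$ as $x\downarrow0$, contrary to assumption.

Suppose next that (14) fails. The upper limit along the real axis is at most $0$. By continuity along circular arcs, there are $t_0\in(0,\bar\tau)$ and $s_k\to\infty$ with $|L(s_k)|=e^{t_0\Re s_k}$. By (9), $-L(s_k)=e^{t_0s_k+i\vartheta_k}$ with $0<\vartheta_k<2\pi$. The values $H_k=t_0+i\vartheta_k/s_k$ are eventually trapped and tend to $t_0$. This contradicts the first part with $y_0=0$. ∎

We now multiply $L$ by an invertible $\mathcal H_\infty$ function, which preserves its poles and zeros. On the branches, the perturbation resembles a short step of a reverse Loewner flow.

*Step 1: An averaged closed loop.* Fix $\eta\in(0,\bar\tau/2)$ and put $I=[\eta,\bar\tau-\eta]$. Let $\gamma\ge0$ be smooth, compactly supported in $(0,\bar\tau)$, and equal to $1$ on $I$. Set $\gamma_0=\int\gamma$ and

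$$G(s):=\int_0^{\bar\tau}\gamma(\tau)\frac{L(s)e^{-\tau s}}{1+L(s)e^{-\tau s}}\,d\tau .$$

By (9), $G$ is real and analytic in $\mathbb C_+$.

For large $|s|$, (14) gives $|Le^{-\tau s}|<1$ on the support of $\gamma$. Expand the fraction in a geometric series and integrate each term by parts three times. The $k$th term is at most $\|\gamma'''\|_1/(k|s|)^3$ in modulus, so $G=O(|s|^{-3})$. We can therefore fix $R_0$ with $\gamma_0R_0^2\ge8$ such that

$$|2s^2G(s)|\le1,\qquad|L(s)|\le e^{\eta\Re s}\qquad\text{for }|s|\ge R_0. \tag{15}$$

Next we show that $sG$ is bounded for $|s|\le R_0$. Split $\gamma$ into finitely many smooth pieces, each supported in an interval of length at most $1/R_0$. For each piece, choose a branch value $H$ such that $\xi=s(\tau-H)$ satisfies $|\Im\xi|\le\pi+1$ on that interval. The fraction in $G$ equals $1/(1-e^\xi)$, and $1/(1-e^\xi)+1/\xi$ is bounded in this strip. Up to a bounded term, $sG$ is thus a finite sum of Cauchy transforms of smooth compactly supported functions, and these are bounded.

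*Step 2: Its sign at the boundary.* Let $s_k\to i\omega$ with $\omega\in\mathbb R$. Let $H_k\to t\in I$ be branch values at $s_k$ whose imaginary parts have a fixed sign $\theta$. We claim that

$$\liminf_{k\to\infty}\ \theta\,\Im\big[s_k(\gamma_0-2G(s_k))\big]\ge2\pi. \tag{16}$$

Indeed,

$$s_k(\gamma_0-2G(s_k))=\int\gamma(\tau)\,s_k\coth\frac{s_k(\tau-H_k)}2\,d\tau .$$

The kernel has principal parts $2/(\tau-H_{k,l})$ at the branch values $H_{k,l}=H_k+2\pi il/s_k$. Subtract those for which $H_{k,l}$ converges to a point $t_l\in[0,\bar\tau]$. There are finitely many, and only $l=0$ occurs if $\omega=0$. The remainder converges uniformly on $[0,\bar\tau]$ to a real function. Terms with $t_l\in\{0,\bar\tau\}$ also contribute real limits, since $\gamma$ vanishes near these points.

The remaining indices $l$ are consecutive and include $0$. For large $k$, all the corresponding $\Im H_{k,l}$ have sign $\theta$, because a sign change would give trapped values excluded by Lemma 9. The imaginary part of $2/(\tau-H_{k,l})$ is then $2\pi\theta$ times a Poisson kernel. The expression in (16) therefore tends to $2\pi\sum_l\gamma(t_l)\ge2\pi$.

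*Step 3: The perturbation.* Choose $R\ge R_0$ with $\gamma_0R_0^3\le R^2$, and define

$$Y(s):=-\frac{\gamma_0R^2}{s+R}-2sG(s),\qquad L_\varepsilon:=Le^{\varepsilon sY}.$$

By Step 1, both $Y$ and $sY$ belong to $\mathcal H_\infty$. For $|s|\ge R_0$ we have $\Re\big(R^2s/(s+R)\big)\ge R_0^2/4$, so $\Re(sY)\le-1$ by (15). Hence

$$|L_\varepsilon(s)e^{-\eta s}|\le e^{-\varepsilon}\qquad\text{for }|s|\ge R_0. \tag{17}$$

We claim that, for all sufficiently small $\varepsilon>0$,

$$|1+L_\varepsilon(s)e^{-\tau s}|\ge\varepsilon|s|\qquad\text{for }|s|\le R_0,\ \tau\in I. \tag{18}$$

Otherwise (18) fails along sequences $\varepsilon_k\to0$, $t_k\to t\in I$ and $s_k\to s_*$. By (9), $s_*=i\omega$ with $|\omega|\le R_0$. Taking logarithms gives branch values

$$H_k=t_k-\varepsilon_kY(s_k)+\varepsilon_ku_k,\qquad\limsup|u_k|\le1. \tag{19}$$

These tend to $t$, so they are eventually nonreal. Pass to a subsequence on which $\Im H_k$ has a fixed sign $\theta$. We have

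$$Y=s(\gamma_0-2G)-\gamma_0R-\frac{\gamma_0s^2}{s+R},$$

and at $s=i\omega$ the imaginary part of the last term has modulus at most $\gamma_0R_0^3/R^2\le1$. By (16) and (19),

$$0\le\limsup_{k\to\infty}\ \theta\,\Im H_k/\varepsilon_k\le-2\pi+2,$$

which is absurd. This proves (18).

*Step 4: The controller.* Fix such an $\varepsilon$ and put

$$\tilde L:=\frac{L_\varepsilon e^{-\eta s}}{1+\varepsilon s/2},\qquad Q:=\frac{s\tilde L}{1+\tilde L},\qquad e_\tau(s):=\frac{1-e^{-\tau s}}s .$$

From now on $\tau\in[0,\bar\tau-2\eta]$. By (18), $|1+\tilde Le^{-\tau s}|\ge c|s|$ for $|s|\le R_0$. By (17), $|\tilde L|\le e^{-\varepsilon}/|1+\varepsilon s/2|$ for $|s|\ge R_0$. Hence $Q\in\mathcal H_\infty$, the function $Q/s$ satisfies (1), and

$$\frac1{1-Qe_\tau}=1+\frac{(1-e^{-\tau s})\tilde L}{1+\tilde Le^{-\tau s}}$$

is bounded uniformly in $s$ and $\tau$. Say $|1-Qe_\tau|\ge c_1$, where $0<c_1\le1$.

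The functions $e_\tau$ are uniformly bounded and uniformly Lipschitz on $\bar{\mathbb C}_+$. For small $\delta>0$, the functions $V_\tau(s):=1-Q(s+\delta)e_\tau(s)$ therefore satisfy $|V_\tau|\ge c_1/2$ on $\bar{\mathbb C}_+$. The number $V_\tau(0)$ is real, continuous in $\tau$, and equal to $1$ at $\tau=0$. Thus $V_\tau(0)\ge c_1/2$.

Finally, for $\delta'>0$ let $T(s):=Q(s+\delta)/(s+\delta')$. Then $T\in\mathcal A_0$ and

$$1+T(e^{-\tau s}-1)=(1-\chi)+\chi V_\tau,\qquad\chi:=\frac s{s+\delta'} .$$

Choose $r>0$ such that $|V_\tau(s)-V_\tau(0)|\le c_1/4$ for $|s|\le r$ and all $\tau$. Since $|\chi|\le1$ and $0\le\Re\chi\le1$, the right side has real part at least $c_1/4$ for $|s|\le r$. For $|s|\ge r$ it converges uniformly to $V_\tau$ as $\delta'\downarrow0$. For small $\delta'$ its modulus is thus at least $c_1/4$ everywhere.

As $\delta,\delta'\to0$, the values of $T$ at the points $p_j,z_j$ tend to those in (1). By Lemma 1, the interval $[0,\bar\tau-2\eta]$ is stabilizable. Since $\eta$ was arbitrary, $\tau_{\max}\ge\bar\tau$. ∎
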